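# Detection boundary for arbitrary sparsity patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a sparse vector whose support belongs to an arbitrary given family. To each family we attach a number $a^*$, defined through a quadratic program. In the Gaussian sequence model, we prove that the minimax error at amplitudes $a^*+t$ and $a^*-t$ is within $Ce^{-ct^2}$ of $0$ and $1$ respectively, with absolute constants. Thus every sequence of families with $a^*\to\infty$ has a sharp detection boundary, and $a^*$ gives its exact constant. No symmetry is required. Signs and unequal magnitudes are allowed if the nonzero coordinates are bounded away from zero. For such alternatives we also obtain the sharp boundary in linear regression with i.i.d. standard Gaussian design, in any dimension, provided that the boundary is $o(n^{-1/4})$ under known variance and $o(1)$ under unknown variance. We evaluate the constant in closed form for doubly sparse vectors and for all graph-shaped supports of subpolynomial degree.

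## 1 Introduction

Suppose that we observe $(X,Y)$, where
$$Y=X\theta+\sigma\xi. \tag{1.1}$$
The $n\times p$ matrix $X$ and the vector $\xi\in\mathbb R^n$ are independent and have i.i.d. $\mathcal N(0,1)$ entries. Given a set $\mathcal V$ of unit vectors, we test $\theta=0$ against
$$\theta/\sigma\in\Theta(r)=\{r'v:\ r'\ge r,\ v\in\mathcal V\}.$$

Ingster, Tsybakov and Verzelen [17] treated the set of all $k$-sparse directions. For $k=p^{1-\beta}$ with $\beta>1/2$, they showed that the minimax error passes from $1$ to $0$ at $r=\varphi(\log p,\log k)\sqrt{k/n}$, where
$$\varphi(P,Q)=\begin{cases}\sqrt{2P}-\sqrt{2Q},&4Q\le P,\\ \sqrt{(P-2Q)_+},&4Q>P.\end{cases} \tag{1.2}$$
Their result requires $k\log p=o(\sqrt n)$ for known $\sigma$ and $k\log p=o(n)$ for unknown $\sigma$. See [5] for parallel work and [8, 22] for non-asymptotic rates. The function (1.2) is due to Ingster [15], who found it in the sequence model
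$$y=v+\xi,\qquad \xi\sim\mathcal N(0,I_p). \tag{1.3}$$
In that model it is attained by Higher Criticism [9].

Supports often have structure: they form groups, paths, clusters or submatrices. This raises three questions. Does a sharp boundary still exist? What replaces (1.2)? Which test attains it?

Exact constants are known for particular families, such as paths in a tree [4], geometric clusters [3] and submatrices [7, 14]. Addario-Berry, Broutin, Devroye and Lugosi [2] studied general families. Their upper and lower bounds match in order of magnitude in several examples, but not in general. Abdalla, Paouris and Vershynin [1] determine the detection radius of a general set up to a constant factor, under regularity conditions. Elimelech and Huleihel [11] study arbitrary planted subgraphs with Bernoulli observations.

We answer the three questions for every family whose critical amplitude tends to infinity. Take for simplicity a family $\mathcal C$ of $k$-sets and the signals $a\mathbf 1_S$, $S\in\mathcal C$. Section 3 defines a number $a^*$ through a finite quadratic program that involves no Gaussian integral. We prove that the minimax error in (1.3) satisfies
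$$\gamma\ge 1-Ce^{-ct^2}\ \text{ at } a=a^*-t,\qquad \gamma\le Ce^{-ct^2}\ \text{ at } a=a^*+t. \tag{1.4}$$
The constants do not depend on $p$, $k$ or $\mathcal C$. If $a^*\to\infty$, the sharp boundary in (1.1) is
$$r=a^*\sqrt{k/n}, \tag{1.5}$$
provided that this quantity is $o(n^{-1/4})$ for known variance, or $o(1)$ for unknown variance. We also treat signed and unequal coefficients, and alternatives separated only in Euclidean norm.

The program can be solved asymptotically in cases of interest. For doubly sparse vectors, and for copies of a graph of subpolynomial degree, $a^*$ is obtained by applying (1.2) to the most informative connected piece of the support. For a path, the resulting boundary has infinitely many phases.

The results have two limitations. When $a^*$ stays bounded, as in the moderately sparse case of [17], (1.4) says only that the boundary is $O(1)$. Also, the program and the test can have exponential size.

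The definition of $a^*$ is modelled on Talagrand's fractional expectation thresholds and spread measures [21, 12]. Related thresholds govern the recovery of planted subgraphs [18]. Here the cost is quadratic, and the patterns carry levels. We do not use the theorem of [12], and no logarithmic factor is lost.

The lower bound does not use a prior. It extracts a feasible point of the program from the Hoeffding decomposition of any test with nontrivial power. For the upper bound, a feasible point gives a count that is large on the true support, and the difficulty is that the support is unknown. We multiply each term by a monomial in complex Gaussian variables. These monomials make the terms nearly orthogonal under the null, and analyticity prevents the irrelevant terms from cancelling the relevant ones. A final smoothing step increases the power. Smoothing was used to amplify tests in [19]; see also [20] on weak and strong detection in the spiked Wigner model.

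We write $S(v)$ for the support of $v$, and $v_T$ for the vector equal to $v$ on $T$ and to zero elsewhere. The Euclidean norm is $\|\cdot\|$. Let $\mathbb B_a$ be the set of nonzero vectors whose nonzero coordinates all have modulus at least $a$. We say that $v'$ *dominates* $v$ if $v_j$ lies between $0$ and $v'_j$ for every $j$. The letters $c,C$ denote positive absolute constants.

## 2 Detection problem

A test is a measurable function of the data with values in $[0,1]$. In model (1.3) we write $\mathbb P_v$ and $\mathbb E_v$. For a nonempty set $V\subset\mathbb R^p$, put
$$\gamma^{seq}(V)=\inf_\psi\Big\{\mathbb E_0\psi+\sup_{v\in V}\mathbb E_v(1-\psi)\Big\}.$$
In model (1.1) we write $P_{\theta,\sigma}$ and $E_{\theta,\sigma}$. Following [17], the errors under known and unknown variance are
$$\gamma(r)=\inf_\psi\Big\{E_{0,1}\psi+\sup_{\theta\in\Theta(r)}E_{\theta,1}(1-\psi)\Big\},$$
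$$\gamma^{un}(r)=\inf_\psi\Big\{\sup_{\sigma>0}E_{0,\sigma}\psi+\sup_{\sigma>0,\ \theta\in\Theta(r)}E_{\sigma\theta,\sigma}(1-\psi)\Big\}.$$
Note that $\gamma(r)\le\gamma^{un}(r)$. In statements about (1.1), $n\to\infty$, and $p$, $\mathcal V$ and $r$ may depend on $n$ in any way.

## 3 Capacity and assumptions on the alternative

A *pattern* is a nonzero vector $x\in\mathbb Z^p$. It stands for the event that $y_j$ exceeds the level $x_j$, in the direction of its sign, for all $j\in S(x)$. For patterns $u$ and $x$, write $u\sqsubseteq x$ if $u=x_{S(u)}$. A pattern $x$ is *admissible for $v$* if $2v$ dominates $x$. Put
$$q_v(x)=\exp\Big(-\frac12\sum_j(|x_j|-|v_j|)_+^2\Big),\qquad\text{so that}\qquad q_0(x)=e^{-\|x\|^2/2}.$$

**Definition 3.1.** A nonnegative function $w$ on patterns *covers* $v$ if there is a probability measure $\mu$ on the patterns admissible for $v$ such that
$$\mu(x)\le w(x)q_v(x)\quad\text{for every pattern }x, \tag{3.1}$$
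$$\mu\{x:u\sqsubseteq x\}\le q_v(u)\quad\text{for every pattern }u. \tag{3.2}$$
Define
$$\operatorname{cost}(w)=\sum_xw(x)^2q_0(x),\qquad \operatorname{Cap}(V)=\inf\{\operatorname{cost}(w):w\text{ covers every }v\in V\},$$
with $\inf\emptyset=\infty$, and
$$a^*(V)=\inf\{a>0:\operatorname{Cap}(aV)<1\}.$$

Think of $w$ as the weights in a count of exceedances. The cost is the diagonal part of its null variance. Condition (3.1) says that the patterns inside the support contribute about one unit or more to its mean. The spread condition (3.2) says that this contribution does not rest on an unlikely subpattern. For finite $V$, the capacity is the minimum of a convex quadratic form under finitely many linear constraints.

The definition gives a monotonicity property:
$$\text{if }w\text{ covers }v\text{ and }v'\text{ dominates }v,\text{ then }w\text{ covers }v'. \tag{3.3}$$
Hence $\operatorname{Cap}(aV)$ is nonincreasing in $a$. Patterns with one nonzero coordinate show that $a^*(V)\le\sqrt{2\log(2p)}+1$ for $V\subset\mathbb B_1$, and that $a^*(V)<\infty$ for every set of unit vectors.

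For the regression problem, put $R=a^*(\mathcal V)$. We use one of the following assumptions.

**A1.** *We have $\mathcal V\subset\mathbb B_b$ for some $b$ with $bR\to\infty$.*

**A2.** *The set $\mathcal V$ consists of all unit vectors whose support is contained in a member of some family of sets of size at most $k$, and $R^2/k\to\infty$.*

For $\mathcal V=\{\mathbf 1_S/\sqrt k:S\in\mathcal C\}$, Assumption A1 is the condition $a^*\to\infty$ of the introduction.

Under A2, take $b=(kR^2)^{-1/4}$, so that $bR\to\infty$ and $kb^2\to0$. Under either assumption let $\mathcal V_b=\mathcal V\cap\mathbb B_b$. Then, for some $\varepsilon_n\to0$,
$$\text{each }v\in\mathcal V\text{ dominates a vector of }(1-\varepsilon_n)\mathcal V_b,\qquad (1-\varepsilon_n)R\le a^*(\mathcal V_b)\le R. \tag{3.4}$$
This is trivial under A1. Under A2, delete the coordinates of $v$ of modulus less than $b$, renormalize, and use (3.3).

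## 4 Main results

### 4.1 Detection boundary in the sequence model

#### 4.1.1 Lower bound

**Theorem 4.1.** *Let $a>0$, $t\ge8$ and $V\subset\mathbb B_a$. If $\operatorname{Cap}((1+t/a)V)\ge1$, then $\gamma^{seq}(V)\ge1-e^{-t^2/64}$.*

#### 4.1.2 Upper bound

Let $C_0=5120e^2$. Fix $a\ge1$, $t\ge20C_0$ and weights $w$. Set
$$m=\Big\lfloor\frac{t(2a+t)}{2C_0}\Big\rfloor,\qquad \delta=\frac{\sqrt{C_0m}}a,\qquad \lambda=1+\frac ta,\qquad \rho=\frac{\sqrt{1+\delta^2}}\lambda<1.$$
For a pattern $x$, define its grade and a soft exceedance indicator by
$$d_j(x)=\lceil x_j^2/a^2\rceil,\qquad d(x)=\sum_jd_j(x),\qquad e_x(y)=\exp\Big(-\sum_j(x_j^2-x_jy_j)_+\Big).$$
For $d\ge1$, $y'\in\mathbb R^p$ and $z\in\mathbb C^p$, let
$$G_d(y',z)=\sum_{x:\,d(x)=d}w(x)e_x(y')M_x(z),\qquad M_x(z)=\prod_{j\in S(x)}\Big(\frac{z_j^2}{4md_j(x)}\Big)^{md_j(x)}.$$
Given the observation $y$, draw independent standard Gaussian vectors $g_1,g_2,g_3$ and form
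$$\tilde y=\rho y+\sqrt{1-\rho^2}\,g_1,\qquad y'=\frac{\tilde y-\delta g_2}{\sqrt{1+\delta^2}},\qquad z=\frac{\delta\tilde y+g_2}{\sqrt{1+\delta^2}}+ig_3.$$
Let $\mathcal E$ be the event that $|G_d(y',z)|\ge e^{(m+a)d}$ for some $d\ge1$. The test $\psi_w$ rejects when $\mathbb P(\mathcal E\mid y)>e^{-m}$.

**Theorem 4.2.** *Let $a\ge1$, $t\ge20C_0$ and $\operatorname{cost}(w)\le1$.*

*(i) The type I error of $\psi_w$ is at most $\exp(-t^2/(4C_0))$.*

*(ii) If $w$ covers $v\in\mathbb B_a$, the type II error of $\psi_w$ is at most $2\exp(-t^2/(16C_0))$ at every vector that dominates $(1+t/a)v$.*

The two theorems give our main result.

**Corollary 4.1.** *For every $p$ and every nonempty $V\subset\mathbb B_1$, with $a^*=a^*(V)$,*
$$\gamma^{seq}((a^*-t)V)\ge1-Ce^{-ct^2}\quad(0\le t<a^*),\qquad \gamma^{seq}((a^*+t)V)\le Ce^{-ct^2}\quad(t\ge0).$$

Indeed, for large $t$, apply Theorem 4.1 to $(a^*-t)V$ with $a=a^*-t$. Apply Theorem 4.2 to weights covering $(a^*+1)V$ with $a=a^*+1$. In both cases use $t-1$ in place of $t$. Bounded values of $t$ are absorbed in $C$.

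**Remark 4.1.** The width of the window cannot be improved in general. If $V$ is the canonical basis, the minimax error at amplitude $\sqrt{2\log p}+t$ tends to $\Phi(-t)$, where $\Phi$ is the standard normal distribution function [16, Chapter 8].

### 4.2 Detection boundary in regression

**Theorem 4.3 (lower bounds).** *Assume A1 or A2, and let $\limsup\sqrt n\,r/R<1$. If $r\to0$, then $\gamma^{un}(r)\to1$. If $nr^4\to0$, then $\gamma(r)\to1$.*

**Theorem 4.4 (upper bounds).** *Assume A1 or A2. If $\liminf\sqrt n\,r/R>1$ and $R^2=o(n)$, then $\gamma^{un}(r)\to0$. If $\liminf\sqrt n\,r/R>1$ or $nr^4\to\infty$, then $\gamma(r)\to0$.*

Under A1 or A2, the boundary for known variance therefore has order $(R/\sqrt n)\wedge n^{-1/4}$. It is sharp and equal to $R/\sqrt n$ when $R^2=o(\sqrt n)$. For unknown variance, the same sharp boundary holds when $R^2=o(n)$. These are the two ranges found in [17] for unstructured sparsity.

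### 4.3 Explicit boundaries

Let $V=\{\mathbf 1_S:S\in\mathcal C\}$, where $\mathcal C$ is one of the following families.

* **Double sparsity.** The $p=p_1p_2$ coordinates form $p_1$ groups of size $p_2$. A support consists of $k_2$ coordinates in each of $k_1$ groups, where $1\le k_i\le p_i$. A nonempty set is *connected* if it lies in one group. Its *type* is its cardinality.
* **Graphs.** The $p=\binom N2$ coordinates are the edges of the complete graph on $N$ vertices. The supports are the copies of a graph $\Gamma$ with at least one edge and maximum degree $N^{o(1)}$. *Connected* has its usual meaning. The *type* of a connected edge set is its isomorphism class.

We consider only types that occur inside a support. For a type $F$, let $\ell_F$ be its number of coordinates, $e^{P_F}$ the total number of sets of type $F$, and $e^{Q_F}$ their number inside one support.

**Theorem 4.5.** *For both families, as $p\to\infty$,*
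$$a^*(V)=\min_F\frac{\varphi(P_F,Q_F)}{\sqrt{\ell_F}}+o\big(\sqrt{\log p}\big). \tag{4.1}$$

When the minimum has order $\sqrt{\log p}$, this gives the exact constant in (1.4) and (1.5). For double sparsity the minimum is
$$\min_{1\le\ell\le k_2}\ \ell^{-1/2}\,\varphi\Big(\log\Big[p_1\binom{p_2}\ell\Big],\ \log\Big[k_1\binom{k_2}\ell\Big]\Big).$$
The case $p_2=k_2=1$ is Ingster's boundary.

**Remark 4.2.** For a path with $\lfloor N^\kappa\rfloor$ edges, $0<\kappa\le1/2$, formula (4.1) gives
$$\frac{a^*}{\sqrt{2\log N}}\to\min_{\ell\ge1}\frac{\sqrt{\ell+1}-\sqrt\kappa}{\sqrt\ell}.$$
By the Cauchy–Schwarz inequality, the $\ell$th term is at least $\sqrt{1-\kappa}$, with equality exactly when $\kappa=1/(\ell+1)$. Thus every length $\ell$ is the optimal one for some $\kappa$. A test invariant under all permutations of the coordinates, such as Higher Criticism, has the same power against all sets of a given size. It therefore cannot improve on the term $\ell=1$.

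## 5 Proofs of the lower bounds

### 5.1 An augmented sequence model

For regression we need a slightly larger experiment. Besides $y\sim\mathcal N(v,I_p)$, we observe an independent $(n-1)\times p$ matrix $W$ with i.i.d. rows $\mathcal N(0,I_p-vv^\top/n)$. We restrict $v$ by $\|v\|^2\le\kappa n$, where $\kappa\le1/2$.

Let $\omega_j$ consist of $y_j$ and the $j$th column of $W$. Under $\mathbb P_0$ the $\omega_j$ are independent. Under $\mathbb P_v$, those with $j\notin S(v)$ have their joint null law and are independent of the others. For $T\subset S(v)$, the likelihood ratio of the columns of $W$ indexed by $T$ has null second moment
$$(1-\|v_T\|^4/n^2)^{-(n-1)/2}\le\exp(\|v_T\|^4/n)\le\exp(\kappa\|v_T\|^2). \tag{5.1}$$
The argument below also applies to the plain sequence model. In that case $W$ is absent, $v$ is unrestricted and $\kappa=0$.

**Proposition 5.1.** *Let $a>0$, $\tau\ge2$ and $\varepsilon\ge\max(\tau/a,2\kappa)$. For every test $\psi$ there are weights $w$ of cost less than $1$ that cover $(1+4\varepsilon)v$ for every $v\in\mathbb B_a$ with $\mathbb E_v\psi-\mathbb E_0\psi\ge e^{-\tau^2/4}$.*

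Theorem 4.1 follows by taking $\tau=t/4$ and $\varepsilon=\tau/a$.

### 5.2 Proof of Proposition 5.1

Put $\eta=e^{-\tau^2/4}$ and $\lambda=1+4\varepsilon$. Let $\psi=\sum_T\psi_T(\omega_T)$ be the Hoeffding decomposition under $\mathbb P_0$, see [10]. It satisfies
$$\mathbb E_0(\psi\mid\omega_S)=\sum_{T\subset S}\psi_T,\qquad \sum_{T\ne\emptyset}\mathbb E_0\psi_T^2=\operatorname{Var}_0\psi\le\frac14.$$

**The weights.** For a pattern $x\in\mathbb B_\tau$, set
$$w(x)=\eta^{-1}\big(\mathbb E_0\psi_{S(x)}^2\big)^{1/2}q_0(x)^{-1/2}e^{-\tau\|x\|_1/4}.$$
Set $w(x)=0$ for all other patterns. Summing over integers $l$, we have
$$\sum_{|l|\ge\tau}e^{-\tau|l|/2}\le\frac{2e^{-\tau^2/2}}{1-e^{-1}}<4\eta^2<1.$$
Consequently,
$$\operatorname{cost}(w)=\eta^{-2}\sum_{T\neq\emptyset}\mathbb E_0\psi_T^2\Big(\sum_{|l|\ge\tau}e^{-\tau|l|/2}\Big)^{|T|}<1.$$

**The measure.** Fix $v$ as in the statement. Let $S=S(v)$ and $H=\sum_{\emptyset\ne T\subset S}|\psi_T|$. Integrating out the coordinates outside $S$ gives
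$$\eta\le\mathbb E_v\big[\mathbb E_0(\psi\mid\omega_S)-\mathbb E_0\psi\big]\le\mathbb E_v(H\wedge1). \tag{5.2}$$
For $j\in S$ write $v_j=s_jb_j$, with $s_j=\pm1$ and $b_j\ge a$. With $\xi=y-v$, define
$$h_j=(s_j\xi_j)_+\wedge b_j,\qquad \hat x_j=s_j\lceil(1+\varepsilon)(b_j+h_j)\rceil.$$
Since $h_j\le b_j$ and $\varepsilon b_j\ge\tau\ge1$,
$$\tau\le(1+\varepsilon)a\le|\hat x_j|\le b_j+h_j+3\varepsilon b_j\le\lambda b_j+h_j-\tau. \tag{5.3}$$
In particular, $\hat x_T$ is admissible for $\lambda v$ whenever $\emptyset\ne T\subset S$. For a pattern $x$ with support $T\subset S$, put
$$\mu(x)=\frac1{\mathbb E_v(H\wedge1)}\,\mathbb E_v\Big[\frac{|\psi_T|}{H\vee1}\mathbf 1\{\hat x_T=x\}\Big].$$
This is a probability measure on the patterns admissible for $\lambda v$.

**Verification of (3.2).** It suffices to consider $u$ with support $U\subset S$ and $q_{\lambda v}(u)<1$. Put $\Delta_j=(|u_j|-\lambda b_j)_+$. At least one $\Delta_j$ is positive. By (5.3), the event $\hat x_U=u$ forces $s_j\xi_j\ge\Delta_j+\tau$ whenever $\Delta_j>0$. Using (5.2), we get
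$$\mu\{x:u\sqsubseteq x\}\le\eta^{-1}\mathbb P_v(\hat x_U=u)\le\eta^{-1}e^{-\tau^2/2}q_{\lambda v}(u)\le q_{\lambda v}(u).$$

**Verification of (3.1).** Let $\mu(x)>0$, $T=S(x)$ and $j\in T$. Let $\bar h\in[0,b_j]$ be the largest value of $h_j$ compatible with $\hat x_j=x_j$. If $\bar h<b_j$, this event implies $s_jy_j\le b_j+\bar h$.

Write $\Lambda_j=\exp(v_jy_j-v_j^2/2)$. Under the measure $e^{-b_j^2}\Lambda_j^2\,d\mathbb P_0$, the variable $y_j$ is $\mathcal N(2v_j,1)$. Hence
$$\mathbb E_0\big[\Lambda_j^2\mathbf 1\{\hat x_j=x_j\}\big]\le e^{b_j^2-(b_j-\bar h)^2/2}=e^{(b_j+\bar h)^2/2-\bar h^2}.$$
This bound also holds, trivially, when $\bar h=b_j$.

We have $b_j+\bar h\le|x_j|/(1+\varepsilon)$, and (5.3) gives $\bar h\ge(|x_j|-\lambda b_j)_+$. Since $2\kappa\le\varepsilon$ and $|x_j|\ge(1+\varepsilon)a$,
$$\kappa b_j^2+\frac{(b_j+\bar h)^2}2\le\frac{(1+2\kappa)x_j^2}{2(1+\varepsilon)^2}\le\frac{x_j^2}{2(1+\varepsilon)}\le\frac{x_j^2}2-\frac{\tau|x_j|}2.$$
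Now change the law of $\omega_T$ to its null law, and apply the Cauchy–Schwarz inequality and (5.1). This gives
$$\mu(x)\le\eta^{-1}\mathbb E_v\big[|\psi_T|\mathbf 1\{\hat x_T=x\}\big]\le\eta^{-1}(\mathbb E_0\psi_T^2)^{1/2}\prod_{j\in T}e^{x_j^2/4-\tau|x_j|/4-(|x_j|-\lambda b_j)_+^2/2}.$$
The right side equals $w(x)q_{\lambda v}(x)$. $\Box$

### 5.3 Proof of Theorem 4.3

Fix $\tau\ge2$. Put
$$R'=\frac{\sqrt n\,r}{\sqrt{1+r^2}},\qquad a=bR',\qquad \kappa=r^2,\qquad \varepsilon=\frac\tau a+2r^2.$$
Since $bR\to\infty$ and $r\to0$, relation (3.4) shows that for large $n$,
$$(1+4\varepsilon)R'=(1+8r^2)R'+4\tau/b<a^*(\mathcal V_b).$$
Thus no weights of cost less than $1$ cover $(1+4\varepsilon)R'\mathcal V_b$. By Proposition 5.1, each test $\bar\psi$ in the augmented model satisfies
$$\mathbb E_v\bar\psi-\mathbb E_0\bar\psi<e^{-\tau^2/4}\quad\text{for some }v\in R'\mathcal V_b. \tag{5.4}$$

Let $\psi$ be a test in the regression model. Express it through the variables $(Y,y,W)$ of Lemma 7.2. Let $\bar\psi(y,W)$ be its average over $Y\sim\mathcal N(0,I_n)$. Choose $v$ by (5.4), and put $\theta=rv/R'$ and $\sigma=(1+r^2)^{-1/2}$. Lemma 7.2(i) gives
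$$E_{\sigma\theta,\sigma}\psi-E_{0,1}\psi\le e^{-\tau^2/4}+r.$$
Since $\tau$ is arbitrary, $\gamma^{un}(r)\to1$.

Conditioning on $X$ shows that the Kullback–Leibler divergence of $P_{\theta,1}$ from $P_{\sigma\theta,\sigma}$ is
$$\frac n2\big(r^2-\log(1+r^2)\big)+\frac{nr^2}2(\sigma^{-1}-1)^2=O(nr^4).$$
If $nr^4\to0$, Pinsker's inequality therefore yields $\gamma(r)\to1$. $\Box$

## 6 Proofs of the upper bounds

### 6.1 The contribution of the true support

A pattern of grade $d$ satisfies
$$|S(x)|\le d,\qquad \|x\|\le a\sqrt d,\qquad \|x\|_1\le ad. \tag{6.1}$$
Suppose that $a\ge1$ and that $w$ covers $v$, with associated measure $\mu$. Let
$$F_d(y)=\sum w(x)e_x(y),$$
where the sum runs over the patterns of grade $d$ that are admissible for $v$.

**Lemma 6.1.** *There is $d\ge1$ such that $\mathbb P_{v'}(F_d(y)\ge e^{-9ad})\ge3/4$ for every $v'$ dominating $v$.*

**Proof.** We combine a crude second moment bound with concentration, a device going back to Frieze [13]. For admissible $x$ we have $e_x(v'+\xi)\ge e_x(v+\xi)$, so we may take $v'=v$. Choose $d$ such that $\mu_d:=\mu\{x:d(x)=d\}\ge2^{-d}$.

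Let $s_j$ be the sign of $v_j$. For admissible $x$, put $J(x)=\{j:|x_j|>|v_j|\}$. Let $A_x$ be the intersection of the independent events
$$\{|x_j|-1\le s_jy_j<|x_j|\},\quad j\in J(x),\qquad\qquad \{s_jy_j\ge|v_j|-1\},\quad j\in S(x)\setminus J(x).$$
For $h>0$, the standard normal density is at least $e^{-h^2/2}/5$ on $[h-1,h]$. So an event of the first kind has probability at least $\frac15\exp(-(|x_j|-|v_j|)^2/2)$. An event of the second kind has probability at least $1/2$. Therefore
$$\mathbb P_v(A_x)\ge5^{-|S(x)|}q_v(x),\qquad e_x(y)\ge e^{-\|x\|_1}\ \text{ on }A_x.$$
Define
$$Z=\sum_{x:\,d(x)=d}\mu(x)\frac{\mathbf 1_{A_x}}{\mathbb P_v(A_x)}.$$
Then $\mathbb E_vZ=\mu_d$. By (3.1) and (6.1), $F_d\ge5^{-d}e^{-ad}Z$.

Take admissible $x,x'$ and put $U=J(x)\cap J(x')$. The events $A_x$ and $A_{x'}$ are disjoint unless $x_U=x'_U$. In that case, comparing them coordinate by coordinate gives
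$$\frac{\mathbb P_v(A_x\cap A_{x'})}{\mathbb P_v(A_x)\mathbb P_v(A_{x'})}\le\frac{5^{|U|}\,2^{|S(x)|-|U|}}{q_v(x_U)},$$
where $q_v(0)=1$. By (3.2),
$$\mathbb E_vZ^2\le\sum_{x:\,d(x)=d}\mu(x)\sum_{U\subset S(x)}5^{|U|}2^{|S(x)|-|U|}\le7^d\mu_d.$$
The Paley–Zygmund inequality yields $\mathbb P_v(Z\ge\mu_d/2)\ge56^{-d}>e^{-9d/2}$. On this event, $F_d\ge20^{-d}e^{-ad}\ge e^{-4ad}$.

Each $\log e_x$ is $\|x\|$-Lipschitz, so $\log F_d$ is $a\sqrt d$-Lipschitz. By Gaussian concentration, it deviates from its median by $sa\sqrt d$ or more, in a given direction, with probability at most $e^{-s^2/2}$. Taking $s=3\sqrt d$ shows that the median is at least $-7ad$. Taking $s=2$ completes the proof. $\Box$

### 6.2 Proof of Theorem 4.2

The choice of parameters gives $\delta^2\le(\lambda^2-1)/2$, and
$$m\ge\frac{t(2a+t)}{4C_0}\ge10a,\qquad 1-\rho^2\ge\frac{t(2a+t)}{2(a+t)^2}. \tag{6.2}$$
If $y\sim\mathcal N(\lambda v',I_p)$, then $y'$ and $z$ are independent, $y'\sim\mathcal N(v',I_p)$, and $z=\delta v'+\zeta$. The real and imaginary parts of $\zeta$ are independent standard Gaussian vectors.

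#### 6.2.1 Type I error

Let $v'=0$. Since $e_x(y')\le\min\{1,\exp(\langle x,y'\rangle-\|x\|^2)\}$,
$$\mathbb E_0e_x(y')^2\le\mathbb E_0e_x(y')\le q_0(x).$$
Distinct monomials in $\zeta$ are orthogonal. Also $\mathbb E|\zeta_j|^{2l}=2^ll!\le(2l)^l$, so $\mathbb E|M_x(\zeta)|^2\le1$.

A given positive value of $d_j(x)$ is taken by at most $4a$ integers $x_j$. Hence at most $(4a)^d\le e^{2ad}$ patterns of grade $d$ share one monomial. The Cauchy–Schwarz inequality within each such class gives
$$\mathbb E_0|G_d|^2\le e^{2ad}\sum_{x:\,d(x)=d}w(x)^2q_0(x).$$
Markov's inequality and a union bound over $d$ give $\mathbb P_0(\mathcal E)\le e^{-2m}$. A second use of Markov's inequality gives $\mathbb E_0\psi_w\le e^{-m}$. Together with (6.2), this proves (i).

#### 6.2.2 Type II error

Let the mean of $y$ be $\lambda v'$, where $v'$ dominates $v$. Take $d$ from Lemma 6.1.

All exponents in $M_x$ are even, so every term of $G_d(y',\delta v')$ is nonnegative. If $x$ is admissible for $v$ and $j\in S(x)$, then $|x_j|\le2|v_j|$ and $|v_j|\ge a$. Thus $d_j(x)\le5v_j^2/a^2$, and
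$$\frac{(\delta v'_j)^2}{4md_j(x)}\ge\frac{C_0}{20}=256e^2.$$
It follows that
$$G_d(y',\delta v')\ge(256e^2)^{md}F_d(y').$$
Given $y'$, the function $G_d(y',\cdot)$ is a polynomial of degree $2md$. Lemmas 6.1 and 7.1 show that, with probability at least $1/2$,
$$|G_d(y',z)|\ge16^{-2md}(256e^2)^{md}e^{-9ad}=e^{(2m-9a)d}\ge e^{(m+a)d}.$$
So $\mathbb P_{\lambda v'}(\mathcal E)\ge1/2$.

It remains to analyse the smoothing. Put $T_\rho f(\xi)=\mathbb E_gf(\rho\xi+\sqrt{1-\rho^2}g)$, with $g$ standard Gaussian. Borell's reverse hypercontractive inequality [6], with exponents $s$ and $-s$, states that
$$\mathbb E(T_\rho f)^{-s}\le(\mathbb Ef^s)^{-1}\qquad\text{if }f\ge0,\quad 0<s<1,\quad \rho^2\le\frac{1-s}{1+s}.$$
Both expectations are standard Gaussian.

Take $s=(1-\rho^2)/2$ and $f(u)=\mathbb P(\mathcal E\mid\tilde y=\rho\lambda v'+u)$. Then $\mathbb Ef^s\ge\mathbb Ef\ge1/2$, and $\mathbb P(\mathcal E\mid y)=T_\rho f(y-\lambda v')$. By Markov's inequality, the type II error is at most $2e^{-sm}$. Finally, (6.2) gives $sm\ge t^2/(16C_0)$. $\Box$

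### 6.3 Proof of Theorem 4.4

Consider unknown variance first. The sets $\Theta(r)$ decrease with $r$, so we may assume that $r=(1+2\alpha)R/\sqrt n$ for a fixed $\alpha>0$. Then $r\to0$.

By (3.4), some $w$ of cost less than $1$ covers $(1+\alpha)R\mathcal V_b$. Take $a=(1+\alpha)Rb\to\infty$ and $t=\sqrt a$. We apply $\psi_w$ to the statistic used in [17],
$$y=X^\top Y/\|Y\|.$$
Under the null, $y\sim\mathcal N(0,I_p)$ for every $\sigma$. The type I error therefore tends to zero.

For $\theta\in\Theta(r)$, let $v=\sqrt n\,\theta/\sqrt{1+\|\theta\|^2}$. Its direction lies in $\mathcal V$, and its norm is at least $(1+2\alpha-o(1))R$. By (3.4), for large $n$ every such $v$ dominates a vector of $(1+t/a)(1+\alpha)R\mathcal V_b$. Theorem 4.2 gives $\mathbb E_v(1-\psi_w)\to0$ uniformly. Lemma 7.2(ii), with $K\to\infty$ slowly, then gives $\gamma^{un}(r)\to0$.

For known variance, $\|Y\|^2/(1+\|\theta\|^2)$ has the $\chi^2_n$ law. The test based on $\|Y\|^2$ is therefore consistent when $nr^4\to\infty$, as in [17]. Suppose instead that $\liminf\sqrt n\,r/R>1$. Every subsequence has a further subsequence on which either $R^2=o(n)$ or $r$ is bounded away from zero. In each case one of the two tests above applies. $\Box$

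## 7 Appendix: Technical results

### 7.1 Small values of complex polynomials

The following is a variant of classical estimates related to Jensen's formula.

**Lemma 7.1.** *Let $G$ be a polynomial of degree at most $D$ on $\mathbb C^p$, where $D\ge1$. Suppose that $e^{i\phi}\zeta$ has the same law as $\zeta$ for every real $\phi$. Then, for every $z_0\in\mathbb C^p$,*
$$\mathbb P\big(|G(z_0+\zeta)|\ge16^{-D}|G(z_0)|\big)\ge3/4.$$

**Proof.** Assume $G(z_0)\ne0$. For fixed $\zeta$, factor
$$G(z_0+u\zeta)=G(z_0)\prod_{l=1}^D(1-c_lu),\qquad u\in\mathbb C,$$
where some $c_l$ may vanish. We have $|1-c_le^{i\phi}|\ge|\sin(\phi+\arg c_l)|$. The average of $-\log|\sin\phi|$ over a period is $\log2$. Averaging over $\phi$ and $\zeta$ gives
$$\mathbb E\Big(\log\frac{|G(z_0)|}{|G(z_0+\zeta)|}\Big)_+\le D\log2.$$
Markov's inequality completes the proof. $\Box$

### 7.2 Conditioning on the response

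Choose measurably an orthogonal matrix $O(Y)$ with first row $Y^\top/\|Y\|$. Let $y^\top$ be the first row of $O(Y)X$, and let $W$ consist of the other rows. The data $(X,Y)$ can be recovered from $(Y,y,W)$. Under $P_{\sigma\theta,\sigma}$, put
$$Y_0=\frac Y{\sigma\sqrt{1+\|\theta\|^2}},\qquad v=\frac{\sqrt n\,\theta}{\sqrt{1+\|\theta\|^2}},\qquad s=\frac{\|v\|^2}n.$$

**Lemma 7.2.** *(i) If $s\le1/2$, the law of $(Y_0,y,W)$ is within total variation distance $\sqrt s$ of the product of $\mathcal N(0,I_n)$ and the augmented law $\mathbb P_v$ of Section 5.1.*

*(ii) For every $\theta$, every measurable $f:\mathbb R^p\to[0,1]$ and every $K>0$,*
$$E_{\sigma\theta,\sigma}f(y)\le2K^{-2}+Ce^{K^2/2}\,\mathbb E_vf(y).$$

**Proof.** The vector $Y_0$ is standard Gaussian. Given $Y_0$, the rows of $X$ are independent with laws $\mathcal N(Y_{0i}v/\sqrt n,\ I_p-vv^\top/n)$. Hence $W$ has the required law and is independent of $(Y_0,y)$. The case $v=0$ is now clear, so let $v\ne0$.

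The component of $y$ orthogonal to $v$ is standard Gaussian in that subspace. It is independent of $Y_0$ and of the coordinate of $y$ along $v$. This coordinate equals
$$\chi=\sqrt s\,\|Y_0\|+\sqrt{1-s}\,g,$$
with $g\sim\mathcal N(0,1)$ independent of $Y_0$. Under $\mathbb P_v$ the same coordinate has law $\mathcal N(\sqrt{sn},1)$. We also have
$$E(\|Y_0\|-\sqrt n)^2\le n^{-1}E(\|Y_0\|^2-n)^2=2.$$

For (i), the Kullback–Leibler divergence between the two laws is thus at most $\frac12(2s-s-\log(1-s))\le3s/2$. Apply Pinsker's inequality.

For (ii), note that $E(\chi-\sqrt{sn})^2\le2$. The density of $\|Y_0\|$ is bounded uniformly in $n$, and one of $s$, $1-s$ is at least $1/2$. So the density of $\chi$ is bounded by an absolute constant. Split the expectation according to whether $|\chi-\sqrt{sn}|>K$. $\Box$

### 7.3 Proof of Theorem 4.5

For $A,Q\ge0$, let
$$g(A,Q)=\max_{0\le B\le\sqrt{2Q}}\big\{(A+B)^2/2-B^2\big\}.$$
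The maximum is attained at $B=A\wedge\sqrt{2Q}$. For $A'\ge A$ and $u\ge0$, direct calculation gives
$$2Q+g(\varphi(P,Q),Q)=P\vee2Q,\qquad \varphi(P,Q)\le\varphi(P,Q+u)+2\sqrt u, \tag{7.1}$$
$$g(A',Q)\ge g(A,Q)+\frac{A'^2-A^2}2,\qquad g(A,Q+u)\le g(A,Q)+A\sqrt{2u}. \tag{7.2}$$
Put $L=\log p$, and let $a_0$ be the minimum in (4.1). Sets with one element show that $a_0\le\sqrt{2L}$. Let $\pi(T)$ be the probability that a uniformly chosen member of $\mathcal C$ contains $T$.

**Combinatorial properties.** For some $D=o(L)$, both families have the following properties.

(a) There are at most $e^{D\ell}$ types with $\ell$ coordinates.

(b) If $T$ has connected components of types $F_1,F_2,\dots$, then $\pi(T)\le e^{2|T|}\prod_ie^{Q_{F_i}-P_{F_i}}$.

(c) If $T$ is uniform among the sets of type $F$ in a given support, then for every nonempty $U$,
$$\Pr(U\subset T)\le\exp\big(-(Q_F-D\ell_F)_+|U|/\ell_F\big).$$

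For double sparsity, (a) is trivial. Property (b) holds because $i$ given groups are all active with probability at most $(k_1/p_1)^i$. For (c), use $\Pr(U\subset T)\le k_1^{-1}(\ell/k_2)^{|U|}$ and $\binom{k_2}\ell\le(ek_2/\ell)^\ell$, where $\ell=\ell_F$.

For graphs, let $\Delta$ be the maximum degree. A connected graph with $\ell$ edges is traced by a walk of length $2\ell$ from any of its vertices. So each vertex of $\Gamma$ lies in at most $\Delta^{2\ell}$ connected subgraphs with $\ell$ edges. This proves (c). The number of types is at most $\min\{(\ell+1)^{2\ell},N\Delta^{2\ell}\}$. Using the first bound for $\ell\le\log N$ and the second otherwise proves (a). Finally, if $T$ has $\nu\le2|T|$ vertices, then $\pi(T)$ is its number of embeddings in $\Gamma$ divided by $N(N-1)\cdots(N-\nu+1)$. The numerator is submultiplicative over components, and the denominator lies between $(N/e)^\nu$ and $N^\nu$. This proves (b).

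**Upper bound on $a^*$.** Let $F$ attain the minimum in (4.1), and write $\ell=\ell_F$. Set
$$Q=(Q_F-D\ell)_+,\qquad A=\varphi(P_F,Q),\qquad B=A\wedge\sqrt{2Q},$$
$$a=\frac A{\sqrt\ell}+1,\qquad l=\Big\lfloor\frac{A+B}{\sqrt\ell}\Big\rfloor+1.$$
Give weight $e^{B^2/2-Q}$ to each pattern $l\mathbf 1_T$ with $T$ of type $F$, and weight zero to all others.

For $v=a\mathbf 1_S$, let $\mu$ be uniform on those patterns with $T\subset S$. They are admissible because $l\le2a$. Since $l-a\le B/\sqrt\ell$, every $U\subset S$ satisfies
$$q_v(l\mathbf 1_U)\ge e^{-B^2|U|/(2\ell)}\ge e^{-Q|U|/\ell}.$$
Together with (c), these bounds give (3.1) and (3.2). The cost is strictly less than $\exp(P_F-2Q-g(A,Q))$, which is at most $1$ by (7.1). Using (7.1) again,
$$a^*(V)\le a\le a_0+2\sqrt D+1.$$

**Lower bound on $a^*$.** Fix $\varepsilon>0$, and put $a=a_0-\varepsilon\sqrt L$ and $\eta=\varepsilon^4/64$. We may assume that $a>0$. Then $P_F>2Q_F$ for every $F$.

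Let $w$ cover $aV$, with measures $\mu_S$, $S\in\mathcal C$. We consider only patterns that are admissible for some $a\mathbf 1_S$. At most $(2a)^{|T|}$ of them have support $T$. Write $q(x)=\exp(-\frac12\sum_j(x_j-a)_+^2)$.

Call a pattern $u$ with connected support of type $F$ *rare* if $q(u)<\exp(-Q_F-\eta L\ell_F)$. Call a pattern *regular* if none of its restrictions to the connected components of its support is rare. By (3.2) and (a), uniformly in $S$,
$$\mu_S(\text{not regular})\le\sum_{\ell\ge1}\big(2ae^{D-\eta L}\big)^\ell=o(1).$$
Average (3.1) over $S$ and apply the Cauchy–Schwarz inequality:
$$1-o(1)\le\sum_{x\text{ regular}}\pi(S(x))w(x)q(x)\le\operatorname{cost}(w)^{1/2}\Big(\sum_{x\text{ regular}}\pi(S(x))^2\frac{q(x)^2}{q_0(x)}\Big)^{1/2}. \tag{7.3}$$

Suppose that $u$ has connected support of type $F$ and is not rare. Write $q(u)=e^{-B^2/2}$ with $B\ge0$. Then $\|u\|\le a\sqrt{\ell_F}+B$, so
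$$\frac{q(u)^2}{q_0(u)}\le\exp g\big(a\sqrt{\ell_F},\,Q_F+\eta L\ell_F\big).$$
The ratio $q^2/q_0$ is multiplicative over components. By (b), the last sum in (7.3) is therefore at most $e^\Sigma-1$, where
$$\Sigma=\sum_F(2ae^4)^{\ell_F}\exp\Big(2Q_F-P_F+g\big(a\sqrt{\ell_F},\,Q_F+\eta L\ell_F\big)\Big).$$
Since $\varphi(P_F,Q_F)\ge a_0\sqrt{\ell_F}$, relations (7.1) and (7.2) bound the argument of the exponential by
$$\ell_F\Big(-\frac{a_0^2-a^2}2+a\sqrt{2\eta L}\Big)\le\ell_FL\Big(-\frac{\varepsilon^2}2+2\sqrt\eta\Big)=-\frac{\varepsilon^2L\ell_F}4.$$
By (a), $\Sigma\to0$. Hence (7.3) forces $\operatorname{Cap}(aV)\ge1$ for large $p$, so that $a^*(V)\ge a_0-\varepsilon\sqrt L$. Since $\varepsilon$ is arbitrary, the theorem follows. $\Box$
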